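# The Price of Limited Sub-packetization for Clique Cover Delivery in Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users fill their caches arbitrarily, the subfiles that a server must deliver have unequal sizes. A clique cover delivery scheme must then either pad these subfiles with zeros or cut them into pieces. We ask how the load depends on the number of cuts. We consider a shared link with $K$ users, distinct demands, large files, and an arbitrary uncoded placement. Our benchmark is the best clique cover scheme with unlimited cutting. For a budget of $c$ cuts per subfile on average, where $1/K\le c\le K$, we prove that the worst-case ratio to this benchmark is

$$\Theta\!\left(\log K\cdot\frac{\log(2+1/c)}{\log(2+c)}\right).$$

A deterministic algorithm with complexity singly exponential in $K$ attains this order. For $c=K^\alpha$, with $0<\alpha<1$ fixed and $1/\alpha$ not an integer, the ratio converges to $\lceil1/\alpha\rceil$. Without cuts the ratio is $\Theta(K)$, the same order as for uncoded delivery. If uncut subfiles may be concatenated and XORed at arbitrary offsets, it lies between $\Omega(\sqrt{K/\log K})$ and $O(\sqrt K)$.

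## I. Introduction

Caches at the edge of a network allow one transmission to serve several users who want different content. In coded caching [2], [3], the server XORs parts of the requested files, and each receiver cancels the parts that it has stored. The original placements are symmetric, so the parts in one XOR have essentially equal lengths. This symmetry disappears when users choose their own cache contents.

Asghari, Ouyang, Nayyar, and Avestimehr [1] studied delivery for such an arbitrary placement. They group the bits of each file into subfiles according to which users store them. A transmission is a zero-padded XOR of whole subfiles that form a clique of the side-information graph. Their Size-Aware Coded Multicast (SACM) algorithm comes within a factor $1+\ln K$ of the best such scheme. Their model excludes sub-packetization, that is, cutting subfiles into smaller pieces.

Sub-packetization is used by the bit-borrowing heuristics of [4], [5]. When it is unlimited, the best clique cover load is the value of a linear program. This is the fractional clique cover bound of index coding [6], and a formulation for heterogeneous caches appears in [7]. The effects of finite file size [8], of undivided files [9], and of zero padding [10] have been studied for placements that are random or designed by the system.

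These works leave open how far apart the two extremes can be for an arbitrary placement. How much is lost by keeping subfiles whole, and how many cuts are needed to recover the loss? To our knowledge, this question has not been considered.

### A. Our Contribution

We give the server a total budget of $c\tau$ cuts, where $\tau$ is the number of subfiles to be delivered. We study *aligned* schemes, which send zero-padded XORs as in [1]. We also study the larger class of *shifted* schemes, in which each piece may start anywhere in the broadcast. The table gives the worst-case ratio between the best load within the budget and the best clique cover load with unlimited cutting.

| Cuts per subfile | Aligned schemes | Shifted schemes |
|---|---|---|
| $c=0$ | between $K/4$ and $K$ | $\Omega(\sqrt{K/\log K})$ and $O(\sqrt K)$ |
| $1/K\le c\le1$ | $\Theta(\log K\cdot\log(2/c))$ | the same order |
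| $1\le c\le K$ | $\Theta(\log K/\log(2c))$ | the same order |
| $c\ge K-1$ (standard) | $1$ | $1$ |

The optimum that SACM approximates can therefore itself be a linear factor away from what XOR delivery achieves. One cut per subfile reduces this factor to $\Theta(\log K)$, and one cut per $K$ subfiles already gives $\Theta(\log^2K)$. A constant factor requires $K^{\Omega(1)}$ cuts per subfile. For aligned schemes with $c=K^\alpha$, we also determine the exact limit of the ratio when $1/\alpha$ is not an integer.

All upper bounds come from deterministic algorithms whose complexity, like that of SACM, is singly exponential in $K$.

### B. Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The size of a subfile $W$ is $B(W)$. For a set $\mathcal E$ of subfiles and a weight function $\mu$, we write $\|\mathcal E\|=\sum_{W\in\mathcal E}B(W)$ and $\mu(\mathcal E)=\sum_{W\in\mathcal E}\mu(W)$. The constants in $O$, $\Omega$, and $\Theta$ are absolute.

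### C. Organization

Section II defines the model and the problem. Section III presents the algorithm, and Section IV presents the lower bounds and the results for extreme budgets. Section V treats complexity, and Section VI concludes. The Appendices contain the proofs.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. A server broadcasts without errors to $K\ge2$ users. Each user has cached an arbitrary set of bits of the library, and the server knows these sets. Demands are distinct, so we may assume that user $k$ requests file $k$.

For $\mathcal A\subseteq[K]\setminus\{k\}$, the subfile $W_{k,\mathcal A}$ consists of the bits of file $k$ cached by exactly the users in $\mathcal A$. An instance is the set $\mathcal W$ of non-empty such subfiles, together with their sizes. We put $\tau=|\mathcal W|$ and assume $\tau\ge1$. Note that $\tau\le K2^{K-1}$.

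Every assignment of sizes arises from some placement. We allow users who need nothing because they have cached their whole file. As is usual for large files, a subfile may be cut at any real position. Our algorithms use rational positions, which become whole bits after scaling all sizes by a common integer.

### B. Coded Multicasting Delivery Strategies with Cuts

In the side-information graph, $W_{k,\mathcal A}$ and $W_{l,\mathcal A'}$ are adjacent if $l\in\mathcal A$ and $k\in\mathcal A'$. A clique contains at most one subfile of each user.

The server first cuts subfiles into *pieces*. Dividing a subfile into $d$ pieces takes $d-1$ cuts. A set of pieces is *compatible* if they come from distinct, pairwise adjacent subfiles.

- An **aligned scheme** partitions the pieces into compatible sets, called packets. Each packet is sent as a zero-padded XOR, whose length is that of its longest piece. The load is the sum of the packet lengths.
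- A **shifted scheme** of load $\Lambda$ assigns to each piece, of length $\ell$ say, an interval $[x,x+\ell)\subseteq[0,\Lambda)$ on which it is *active*. At each position the active pieces must be compatible, and the server sends their XOR.

In both cases a user decodes by cancelling cached bits. Every aligned scheme is a shifted scheme. A shifted scheme can also concatenate several short pieces against one long piece.

### C. Problem Formulation

Let $L_{\rm al}(\mathcal W,c)$ and $L_{\rm sh}(\mathcal W,c)$ be the infima of the loads of aligned and shifted schemes with at most $c\tau$ cuts. The optimum studied in [1] is $L_{\rm al}(\mathcal W,0)$. Our benchmark is

$$L^*=\min\Big\{\sum_{\mathcal P}y_{\mathcal P}\ :\ y\ge0,\ \ \sum_{\mathcal P\ni W}y_{\mathcal P}=B(W)\ \text{ for all }W\in\mathcal W\Big\},\tag{1}$$

where $\mathcal P$ ranges over the cliques. The following standard facts show that $L^*$ is the optimal load with unlimited cutting.

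**Lemma 1.** For every instance and every $c\ge0$,

$$\max_W B(W)\le L^*\le L_{\rm sh}(\mathcal W,c)\le L_{\rm al}(\mathcal W,c)\le\|\mathcal W\|\le KL^*.$$

Moreover, every $\mathcal E\subseteq\mathcal W$ can be delivered by an aligned scheme with load at most $L^*$ and at most $(K-1)|\mathcal E|$ cuts.

*Proof.* See Appendix A.

**Problem 1 (Price of Limited Sub-packetization).** Determine

$$\rho_{\rm al}(K,c)=\sup_{\mathcal W}\frac{L_{\rm al}(\mathcal W,c)}{L^*},\qquad \rho_{\rm sh}(K,c)=\sup_{\mathcal W}\frac{L_{\rm sh}(\mathcal W,c)}{L^*},$$

where the suprema are over all instances with $K$ users.

**Remark 1.** General index codes can have load below $L^*$. Our lower bounds remain valid against that stronger benchmark, but our upper bounds are relative to $L^*$ only.

The following example shows that the price can be large, and that caching more can raise the optimum of [1].

**Example 1.** Let each of $K$ files have $2^K$ bits, indexed by the sets $\mathcal S\subseteq[K]$. User $l$ caches bit $\mathcal S$ of every file whenever $l\in\mathcal S$. As in [3], for each non-empty $\mathcal T\subseteq[K]$, the server XORs bit $\mathcal T\setminus\{k\}$ of file $k$ over all $k\in\mathcal T$. This needs no cuts and has load $2^K-1$.

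Now let each user $l$ also cache files $1,\dots,l-1$ in full. The same XORs still work, so $L^*<2^K$. However, the subfiles have merged, and user $k$ now needs $2^{k-1}$ subfiles of size $2^{K-k}$. The sizes in a clique are distinct powers of two, so a packet of uncut subfiles carries less than twice its length. Since $\|\mathcal W\|=K2^{K-1}$,

$$L_{\rm al}(\mathcal W,0)\ge K2^{K-2}\ge (K/4)\,L^*.$$

## III. A Delivery Algorithm for a Given Budget of Cuts

### A. Delivering Most Subfiles in a Range of Sizes

Our basic step selects cliques greedily and lowers the weight of a subfile each time it is selected. The use of multiplicative weights in place of random sampling from (1) follows Young [14]. We cut a subfile only if it has been selected often enough to be delivered completely. The other subfiles stay whole and use none of the budget.

**Algorithm 1 (Partial Delivery).**

*Input:* a set $\mathcal E\subseteq\mathcal W$, positive weights $\mu$, and numbers $\delta,\theta,\lambda>0$.

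1. Set $d_W=\lceil B(W)/\delta\rceil$ and $\phi_W=\mu(W)$ for all $W\in\mathcal E$.
2. Repeat $\lceil\lambda L^*/\delta\rceil$ times: select a clique $\mathcal P\subseteq\mathcal E$ maximizing $\sum_{W\in\mathcal P}\phi_W/d_W$, and multiply $\phi_W$ by $1-\theta/d_W$ for all $W\in\mathcal P$.
3. Open one packet for each selection. Cut every $W$ that was selected at least $d_W$ times into $d_W$ equal pieces, and put them in the packets of its first $d_W$ selections.

*Output:* the packets and the set $\mathcal R$ of undelivered subfiles.

**Lemma 2.** Let $0<\gamma\le1/2$. Suppose that $\theta\le\gamma d_W$ and $B(W)\ge(1-\gamma)d_W\delta$ for all $W\in\mathcal E$. Then Algorithm 1 has load at most $\lambda L^*+\delta$, cuts each $W$ fewer than $B(W)/\delta$ times, and satisfies

$$\mu(\mathcal R)\le\mu(\mathcal E)\exp\Big(\frac{\theta}{1-\gamma}-(1-\gamma)\theta\lambda\Big).\tag{2}$$

In particular, suitable parameters give the following.

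**(a)** If all sizes in $\mathcal E$ lie in $(\beta,2\beta]$ and $0<\eta\le1$, then $\mu(\mathcal R)\le\eta\mu(\mathcal E)$, with no cuts and load at most $(10+4\ln(1/\eta))L^*$.

**(b)** If all sizes in $\mathcal E$ lie in $(\beta,h\beta]$ for an integer $h\ge2$, then $|\mathcal R|\le e^{-2h}|\mathcal E|$, with at most $h^2|\mathcal E|$ cuts and load at most $13L^*$.

*Proof.* See Appendix A.

### B. Cut-Aware Coded Multicast

By Lemma 2(b), finer cutting lets one call handle a wider range of sizes at the same load. The algorithm begins with coarse cutting, which is all that the budget allows for the whole instance. The few subfiles that remain can then be cut much more finely. From one round to the next, the bounds on both the number of cuts and the load decrease geometrically.

**Algorithm 2 (Cut-Aware Coded Multicast).**

*Input:* an instance $\mathcal W$ and a budget $c\in[1/K,K]$.

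1. Compute $L^*$ and put $Q=4K^3$. Send the subfiles of size at most $L^*/\tau$ uncoded. Set aside those of size greater than $QL^*/\tau$. Let $\mathcal E$ contain the others.
2. If $c<16$, divide $\mathcal E$ into $\lceil\log Q\rceil$ size classes of the form $(\beta,2\beta]$. Apply Lemma 2(a) to each, with $\mu\equiv1$ and $\eta=c/16$. Remove the delivered subfiles from $\mathcal E$.
3. Set $h=\max\{2,\lfloor\sqrt c/2\rfloor\}$. While $h<K$:
   - divide $\mathcal E$ into $\lceil\log Q/\log h\rceil$ size classes of the form $(\beta,h\beta]$;
   - apply Lemma 2(b) to each, and remove the delivered subfiles from $\mathcal E$;
   - replace $h$ by $h^2$.
4. Deliver $\mathcal E$ and the subfiles set aside by the scheme of Lemma 1.

Define

$$f(K,c)=\log K\cdot\frac{\log(2+1/c)}{\log(2+c)}.$$

**Theorem 1.** For every instance and every $c\in[1/K,K]$, Algorithm 2 returns an aligned scheme with at most $c\tau$ cuts and load $O(f(K,c))\,L^*$.

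*Proof.* See Appendix B.

## IV. The Price of Limited Sub-packetization

### A. Optimality of the Algorithm

The guarantee of Theorem 1 has the best possible order, even among shifted schemes.

**Theorem 2.** For $1/K\le c\le K$, we have $\rho_{\rm sh}(K,c)=\Omega(f(K,c))$. Hence both $\rho_{\rm al}(K,c)$ and $\rho_{\rm sh}(K,c)$ are $\Theta(f(K,c))$ in this range.

*Proof.* See Appendix C.

For polynomial budgets, the price for aligned schemes approaches a step function.

**Theorem 3.** Fix $0<\alpha<1$ such that $1/\alpha$ is not an integer. Then

$$\lim_{K\to\infty}\rho_{\rm al}(K,K^\alpha)=\lceil1/\alpha\rceil.$$

*Proof.* See Appendix D.

### B. Delivery without Cuts

Shifts do not change the order of the price in Theorem 2. When no cuts are allowed, they change its exponent.

**Theorem 4.** For a system with $K$ users,

1. $K/4\le\rho_{\rm al}(K,0)\le K$;
2. $\rho_{\rm sh}(K,0)=O(\sqrt K)$;
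3. $\rho_{\rm sh}(K,0)=\Omega(\sqrt{K/\log K})$.

*Proof.* See Appendix E.

### C. Comparison to State-of-the-Art

SACM and the earlier schemes compared with it in [1] are aligned and make no cuts. By Example 1, their worst-case ratio to $L^*$ is linear in $K$, and solving the integer program of [1] exactly would not change this. With $c=1$, Algorithm 2 at most doubles the number of pieces and has ratio $O(\log K)$. We have not optimized constants, and we claim no improvement for small $K$.

The closest analogues that we know are in scheduling. For an $n$-port switch, Towles and Dally [11] showed that going from $n$ to $2n$ configurations reduces a logarithmic overhead to a constant. Alon, Azar, and Berlin [12] studied throughput with deadlines. They showed that a limit of $k$ preemptions per job loses a factor $\Theta(\min\{\log_{k+1}n,\log_{k+1}P\})$, for $n$ jobs whose lengths vary by a factor $P$. In the complement of the side-information graph, our two cut-free problems are max-coloring and interval coloring; see [13].

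Grouping items by size, and building bad instances from many size scales, are standard in that literature. Here, however, both the number of subfiles and their size ratio can be exponential in $K$. A bound logarithmic in either quantity gives nothing better than the trivial $O(K)$.

## V. Complexity Analysis

A clique of maximum total weight in $\mathcal E$ can be found using the decomposition behind the Subfile-Based-Optimizer of [1]. For $k\in\mathcal T\subseteq[K]$, let

$$\mathcal L_{k,\mathcal T}=\{W_{k,\mathcal A}\in\mathcal E:\ \mathcal T\setminus\{k\}\subseteq\mathcal A\}.$$

The cliques with user set $\mathcal T$ are exactly the choices of one subfile from each $\mathcal L_{k,\mathcal T}$. We take the heaviest subfile from each list and compare the results over all $\mathcal T$ whose lists are non-empty. This requires $2^{O(K)}$ operations.

The same routine separates the dual constraints of (1). Given such a routine, the ellipsoid method finds a basic optimal solution of (1) with polynomially many calls [17].

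Every application of Algorithm 1 in this paper has $\lambda L^*/\delta\le2^{O(K)}$. Hence the schemes of Theorems 1, 3, and 4 are computed deterministically in time $2^{O(K)}$ times a polynomial in the input length.

## VI. Conclusion

For arbitrary uncoded placements and distinct demands, we determined the order of the worst-case loss of clique cover delivery for every budget from $1/K$ to $K$ cuts per subfile. Zero-padded delivery of whole subfiles can lose a factor linear in $K$, while one cut per subfile limits the loss to a logarithm. We have not determined the order for $0<c<1/K$, and a factor $\sqrt{\log K}$ separates our bounds for shifted schemes without cuts.

## Appendix A: Proofs of Lemmas 1 and 2

Throughout the Appendices, $L=L^*$ and $y$ is an optimal solution of (1).

*Proof of Lemma 1.* The constraints of (1) give $B(W)\le L$ and $\|\mathcal W\|=\sum_{\mathcal P}|\mathcal P|y_{\mathcal P}\le KL$. Uncoded delivery is aligned, makes no cuts, and has load $\|\mathcal W\|$.

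Given a shifted scheme, assign to each clique the total length of the positions at which exactly its subfiles are active. This is feasible for (1), so the load is at least $L$.

Finally, intersecting the cliques of $y$ with $\mathcal E$ shows that program (1) for $\mathcal E$ has value at most $L$. A basic optimal solution $y'$ of that program has at most $|\mathcal E|$ non-zero entries. For each such entry, send a packet containing a piece of length $y'_{\mathcal P}$ from every $W\in\mathcal P$. There are at most $K|\mathcal E|$ pieces, and hence at most $(K-1)|\mathcal E|$ cuts. ∎

*Proof of Lemma 2.* We may assume that $\mathcal E$ is non-empty. Every piece has length at most $\delta$, which gives the load bound. A delivered subfile is cut $d_W-1<B(W)/\delta$ times.

Let $\Phi=\sum_{W\in\mathcal E}\phi_W$. Draw a clique $\mathcal P$ with probability $y_{\mathcal P}/L$ and intersect it with $\mathcal E$. The result contains $W$ with probability $B(W)/L$. Selecting it would decrease $\Phi$ in expectation by

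$$\sum_{W\in\mathcal E}\phi_W\frac{\theta}{d_W}\frac{B(W)}{L}\ \ge\ \frac{(1-\gamma)\theta\delta}{L}\,\Phi.$$

The greedy selection decreases $\Phi$ by at least this much. At the end, therefore, $\Phi\le\mu(\mathcal E)e^{-(1-\gamma)\theta\lambda}$.

A subfile $W\in\mathcal R$ was selected fewer than $d_W$ times. Since $1-x\ge e^{-x/(1-\gamma)}$ for $0\le x\le\gamma$, its final weight is at least

$$\mu(W)(1-\theta/d_W)^{d_W}\ge\mu(W)e^{-\theta/(1-\gamma)}.$$

Summing over $\mathcal R$ proves (2).

For (a), take $\delta=2\beta$, $\gamma=\theta=1/2$, and $\lambda=4+4\lceil\ln(1/\eta)\rceil$. Then $d_W=1$ and $\delta<2L$, and the exponent in (2) is $1-\lambda/4\le\ln\eta$.

For (b), take $\mu\equiv1$, $\delta=\beta/h$, $\gamma=1/2$, $\theta=h/2$, and $\lambda=12$. Then $h<d_W\le h^2$, $B(W)>(d_W-1)\delta\ge d_W\delta/2$, and $\delta<L$. The exponent in (2) is $-2h$. ∎

## Appendix B: Proof of Theorem 1

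Let $h_i$ and $n_i$ be the values of $h$ and $|\mathcal E|$ after $i$ rounds of Step 3.

*Number of cuts.* Steps 1 and 2 make no cuts. If $c<16$, then $h_0=2$ and $n_0\le c\tau/16$. If $c\ge16$, then $h_0^2\le c/4$ and $n_0\le\tau$. In both cases $h_0^2n_0\le c\tau/4$. By Lemma 2(b),

$$h_{i+1}^2n_{i+1}\le\big(h_i^2e^{-2h_i}\big)h_i^2n_i\le\tfrac12h_i^2n_i.$$

Step 3 therefore makes at most $\sum_i h_i^2n_i\le c\tau/2$ cuts. When it stops we have $h\ge K$, so $|\mathcal E|\le c\tau/(4K)$.

Since $\|\mathcal W\|\le KL$, at most $K\tau/Q=\tau/(4K^2)\le c\tau/(4K)$ subfiles were set aside. Step 4 thus handles at most $c\tau/(2K)$ subfiles and makes at most $c\tau/2$ cuts.

*Load.* Steps 1 and 4 each cost at most $L$, and $f(K,c)\ge1/2$. Step 2 runs only when $c<16$, and costs at most

$$\lceil\log Q\rceil\,(10+4\ln(16/c))L=O(f(K,c))L.$$

In each executed round of Step 3 we have $h_i<Q$ and $\log h_i=2^i\log h_0$. That step costs at most

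$$\sum_{i\ge0}13L\cdot\frac{2\log Q}{2^i\log h_0}=\frac{52L\log Q}{\log h_0}.$$

This is $O(f(K,c))L$, because $\log h_0=\Theta(\log(2+c))$. ∎

## Appendix C: Proof of Theorem 2

Since $\rho_{\rm sh}\ge1$ and $f(K,c)=O(\log^2K)$, we may assume that $K$ is large. Put

$$m=\lfloor(\log K)/15\rfloor,\qquad b=2^m,\qquad n=b^{14},\qquad b_j=2^jb\quad(j\in[m]).$$

Then $b<b_j\le b^2$ and $mn\le K$. We first construct a set system by the deletion method of Erdős [18].

**Claim 1.** There is a family of subsets of $[n]$, called blocks, divided into $m$ classes, with the following properties.

1. Class $j$ has between $n/2$ and $n$ blocks, each with $b_j$ points.
2. Two blocks share at most one point, and any family of pairwise intersecting blocks has a common point.
3. Each point lies in at most $2b_j$ blocks of class $j$.
4. For every $j$ and every integer $1\le s\le m/4$, each set of at most $sn/b_j$ points is disjoint from at least $4^{-s}n/4$ blocks of class $j$.

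*Proof.* For each $j$, draw $n$ independent blocks, each a sequence of $b_j$ independent uniform points.

The number of entries of class $j$ equal to a given point is binomial with mean $b_j$. By the Chernoff bound, property 3 fails with probability at most $mne^{-b/3}=o(1)$.

Fix $j$, $s$, and a set $Y$ of at most $sn/b_j$ points. A block of class $j$ avoids $Y$ with probability at least $(1-s/b_j)^{b_j}\ge4^{-s}\ge b^{-1/2}$. Thus fewer than $4^{-s}n/2$ blocks avoid $Y$ with probability at most $\exp(-n/(8\sqrt b))$. There are at most $m^2(n+1)^{mn/b}=\exp(O(m^2n/b))$ triples $(j,s,Y)$. With probability $1-o(1)$, at least $4^{-s}n/2$ blocks avoid $Y$ for every triple.

Define an *$r$-cycle* to be a cyclic sequence of $r$ distinct blocks, with an ordered pair of distinct entries chosen in each, such that the second entry of each block equals the first entry of the next. In particular, a 1-cycle is a repeated point in a block. The expected number of $r$-cycles is at most

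$$\Big(n\sum_j b_j^2\Big)^rn^{-r}\le(2b^4)^r.$$

With probability at least $1/2$, there are at most $28b^{12}\le n/b$ cycles with $r\le3$.

Fix an outcome in which all three favorable events occur, and delete one block from each of these cycles. Properties 1, 3, and 4 hold, since $n/b\le4^{-s}n/4$. As there are no 2-cycles, two blocks share at most one point. As there are no 3-cycles, a block that meets two intersecting blocks contains their common point. This gives property 2. ∎

*The instance.* Create one user for each block. A user of class $j$ needs one subfile of size $b_j$, cached by exactly those other users whose blocks meet its own. The remaining users need nothing. Giving weight one to the clique of blocks through each point shows that $L\le n$. Also, $mn/2\le\tau\le mn$.

Consider a shifted scheme with at most $c\tau$ cuts and load $\Lambda$. We must show that $\Lambda=\Omega(f(K,c))n$. Since $f(K,c)=O(m^2)$, we may assume $\Lambda\le m^2n$.

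Define the *value* of a piece as its length divided by the size of its subfile. The values of all pieces sum to $\tau$.

The endpoints of the pieces divide $[0,\Lambda)$ into intervals. By property 2, we can label each interval with a point common to all blocks active on it. Merge consecutive intervals with equal labels into *runs*. A piece is *crossing* if it is not contained in one run.

**Claim 2.** The crossing pieces have total value at most $2m^2n/b$.

*Proof.* If a piece crosses the boundary between two runs, its block contains both labels. At most one block does so, and pieces of one subfile do not overlap. Hence at most one piece crosses each boundary, and each run meets at most two crossing pieces. The crossing pieces therefore have total length at most $2\Lambda$. Every subfile has size greater than $b$, and the claim follows. ∎

*Case 1: $c\ge1/64$.* There are at most $(1+c)\tau$ pieces. Those of value below $1/(4(1+c))$ have total value at most $\tau/4$. By Claim 2, so do the crossing pieces. Call all other pieces *regular*. Their total value is at least $\tau/2\ge mn/4$.

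Consider a run of length $\ell$. By property 3, it serves at most $2b_j$ subfiles of class $j$, and it carries at most $\min\{\ell,b_j\}$ of each. So class $j$ contributes value at most $2\min\{\ell,b_j\}$ in this run. A regular piece of class $j$ fits in the run only if $b_j\le4(1+c)\ell$.

The classes with $b_j\le\ell$ contribute at most $4\ell$ together. At most $3+\log(1+c)$ further classes can contribute regular pieces. The regular value in the run is therefore at most

$$(10+2\log(1+c))\ell\le12\ell\log(2+c).$$

Summing over runs gives $\Lambda\ge mn/(48\log(2+c))$. This suffices, since $\log(2+1/c)=O(1)$ in this case.

*Case 2: $1/K\le c<1/64$.* Let

$$s=\min\big\{\lfloor m/4\rfloor,\ \lfloor\log_4(1/(16c))\rfloor\big\}.$$

Then $s\ge1$, $c\le4^{-s}/16$, and $s=\Omega(\log(1/c))$. For large $K$ we also have $2m/b<4^{-s}/16$.

Call a subfile *intact* if it is uncut and lies within one run. By Claim 2, the number of other subfiles is at most

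$$c\tau+2m^2n/b<4^{-s}mn/8.$$

Hence at least $m/2$ classes have fewer than $4^{-s}n/4$ subfiles that are not intact.

Let $Y_j$ be the set of labels of runs of length at least $b_j$. The block of every intact subfile of class $j$ meets $Y_j$. For each of the classes just found, property 4 forces $|Y_j|>sn/b_j$. Since $\sum_{j:\,b_j\le\ell}b_j\le2\ell$ for every $\ell$, summing over runs gives

$$2\Lambda\ge\sum_jb_j|Y_j|\ge smn/2.$$

Thus $\Lambda=\Omega(\log K\cdot\log(1/c))\,n$, as required. The matching upper bounds follow from Theorem 1 and $\rho_{\rm sh}\le\rho_{\rm al}$. ∎

## Appendix D: Proof of Theorem 3

Let $c=K^\alpha$ and $m=\lceil1/\alpha\rceil\ge2$, so that $(m-1)\alpha<1<m\alpha$. Assume that $K$ is large.

*Upper bound.* Put $g=\lceil\ln K\rceil$, $h=g^4$, and

$$\beta_i=\frac{KL}{\tau}\Big(\frac{2h}{\lfloor c\rfloor}\Big)^i\qquad(i\in[m]).$$

Class 1 consists of the subfiles of size greater than $\beta_1$. For $i\ge2$, class $i$ consists of those with size in $(\beta_i,\beta_{i-1}]$. Apply Algorithm 1 to each non-empty class $i$, with

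$$\mu=B,\qquad\delta=\beta_i/h,\qquad\theta=g^3,\qquad\lambda=1+5/g.$$

Since $d_W>h$, Lemma 2 applies with $\gamma=1/g$. For $g\ge5$, the exponent in (2) is at most $\theta\,[(1+2\gamma)-(1+3\gamma)]=-g^2$. Since $\delta<L/h$, each class costs at most $(1+o(1))L$.

Class 1 uses at most $KLh/\beta_1\le c\tau/2$ cuts. A subfile in class $i\ge2$ uses at most $h\beta_{i-1}/\beta_i\le c/2$ cuts. The budget is therefore respected.

Send all remaining subfiles uncoded. Their total size is at most $e^{-g^2}KL+\tau\beta_m$, which is $o(L)$ because $m\alpha>1$. The load is at most $(m+o(1))L$, uniformly over instances.

*Lower bound.* Fix $\sigma$ with $\alpha<\sigma<1/(m-1)$. Put $r=\lceil K^\sigma\rceil$ and $n=r^{m-1}$. For $j=0,\dots,m-1$, level $j$ has $r^j$ users, each needing $n/r^j$ subfiles of size $r^j$. This takes fewer than $2n=o(K)$ users, and the spare users need nothing.

Every subfile is cached by all users in the levels except its requester. The subfiles of one user are cached by distinct subsets of the spare users, which is possible since $2^{K-2n}\ge n$. Subfiles of different users are adjacent, and each user in a level needs $n$ bits. Hence $L=n$ and $\tau=mn$.

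Consider an aligned scheme with at most $c\tau$ cuts, and fix $0<\varepsilon<1$. Define values as in Appendix C. Call a piece *long* if its value is at least $\varepsilon/(1+c)$. The long pieces have total value at least $(1-\varepsilon)\tau$.

A packet of length $\ell$ contains at most $r^j$ pieces of level $j$, and their total value is at most $\min\{\ell,r^j\}$. If $j$ is the highest level with a long piece in the packet, then $r^j\le(1+c)\ell/\varepsilon$. The long pieces in the packet thus have value at most

$$\ell+2r^{j-1}\le\Big(1+\frac{2(1+c)}{\varepsilon r}\Big)\ell=(1+o(1))\ell.$$

The load is therefore at least $(1-\varepsilon-o(1))mL$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

Part 1 follows from Example 1 and Lemma 1.

### Part 2

Small subfiles can be concatenated with little waste if the scheme uses few distinct sets of receivers. The next claim makes this precise, using the forest rounding of Lenstra, Shmoys, and Tardos [15].

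**Claim 3.** Let all sizes in $\mathcal E\subseteq\mathcal W$ be at most $\beta$, and let $1\le w\le u$ be integers. Then $\mathcal E$ has a shifted scheme without cuts whose load is at most

$$\lceil K/u\rceil\big(L+\beta(eu/w)^w\big)+\|\mathcal E\|/w.$$

*Proof.* Partition the users into $\lceil K/u\rceil$ groups of at most $u$ users. A *team* is a non-empty set of at most $w$ users from one group. There are at most $\lceil K/u\rceil(eu/w)^w$ teams.

For each clique $\mathcal P$ in the support of $y$, split $\mathcal P\cap\mathcal E$ into at most $\lceil K/u\rceil+|\mathcal P\cap\mathcal E|/w$ parts whose user sets are teams. Give each part weight $y_{\mathcal P}$. Let $x_{\mathcal T}$ be the total weight of the parts with user set $\mathcal T$. Then

$$\sum_{\mathcal T}x_{\mathcal T}\le\lceil K/u\rceil L+\|\mathcal E\|/w.$$

Fix a user $k$. For each of its subfiles $W\in\mathcal E$, let $z_{W,\mathcal T}$ be the weight of the parts that contain $W$ and have user set $\mathcal T$. We have $\sum_{\mathcal T}z_{W,\mathcal T}=B(W)$ and $\sum_Wz_{W,\mathcal T}\le x_{\mathcal T}$. Moreover, $z_{W,\mathcal T}>0$ only if $W\in\mathcal L_{k,\mathcal T}$.

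The support of $z$ is a bipartite graph. While it has a cycle, alternately increase and decrease $z$ along the cycle until an entry vanishes. This preserves all row and column sums and ends with a forest. Root each tree at a team. Assign each subfile of degree one to its only neighbor, and every other subfile to one of its children.

Team $\mathcal T$ receives subfiles of degree one with total size at most $x_{\mathcal T}$, and possibly its parent. It therefore receives at most $x_{\mathcal T}+\beta$ from user $k$.

Do this for every user. Reserve a segment of length $x_{\mathcal T}+\beta$ for each team $\mathcal T$, and in it concatenate the assigned subfiles of each user separately. Subfiles that are active together lie in the lists $\mathcal L_{k,\mathcal T}$ of different users $k\in\mathcal T$, so they are compatible. ∎

Let $\kappa=8^I$ be the least power of 8 that is at least $\sqrt K$. For $0\le i\le I$, put

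$$u_i=2^i\kappa,\qquad w_i=8^{-i}\kappa,\qquad j_i=2^{1-i}\kappa,\qquad\beta_i=2^{-j_i}L.$$

Since $4i+2\le2\cdot4^i$, we have

$$(eu_i/w_i)^{w_i}\le2^{(4i+2)w_i}\le2^{j_i}.\tag{3}$$

Set $\beta_{I+1}=L$. Band 0 consists of the subfiles of size at most $\beta_0$. For $1\le i\le I+1$, band $i$ consists of those with size in $(\beta_{i-1},\beta_i]$.

Each band $i\ge1$ splits into at most $2^{2-i}\kappa$ classes of the form $(\beta,2\beta]$. Apply Lemma 2(a) to each class, with $\mu=B$ and $\eta=16^{-i}$. This makes no cuts and costs at most

$$\sum_{i\ge1}2^{2-i}\kappa(10+12i)L=O(\sqrt K)L.$$

The undelivered part $\mathcal R_i$ of band $i$ satisfies $\|\mathcal R_i\|\le16^{-i}KL$. This also holds for $i=0$.

Send $\mathcal R_{I+1}$ uncoded, at cost at most $KL/\kappa\le\sqrt KL$. For $i\le I$, apply Claim 3 to $\mathcal R_i$ with parameters $\beta_i,u_i,w_i$. By (3), the cost is at most

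$$2\lceil K/u_i\rceil L+16^{-i}KL/w_i\le(3\cdot2^{-i}\sqrt K+2)L.$$

Since $I=O(\log K)$, the total load is $O(\sqrt K)L$. ∎

### Part 3

Assume that $K$ is large, and put

$$M=K^3,\qquad w=\lceil\log(8KM)\rceil,\qquad D=\lfloor\sqrt{K/w}\rfloor,\qquad d=wD.$$

Since $dD\le K$, we can choose disjoint groups $G_1,\dots,G_D$ of $d$ users each. Write $G_{\le i}=G_1\cup\dots\cup G_i$, with $G_{\le0}=\varnothing$. Call $X\subseteq G_{\le i}$ *$i$-critical* if

$$|X\setminus G_{\le a}|\ge w(i-a)\quad\text{for all }0\le a<i.$$

We use a randomly labeled tree, in the spirit of tree codes [16]. In the complete $M$-ary tree of depth $D$, label each node of depth $i\ge1$ with a subset of $G_i$. Let $H_v$ be the union of the labels on the path from the root to $v$.

**Claim 4.** The labels can be chosen so that:

1. $\sum_{z\text{ leaf}}|H_z|\ge dDM^D/4$;
2. for every $i\in[D]$, each $i$-critical set is contained in $H_v$ for fewer than $K$ nodes $v$ of depth $i$.

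*Proof.* Choose the labels independently and uniformly. The sum in property 1 is at most $dDM^D$ and has half this value as its mean. So property 1 holds with probability at least $1/3$.

Fix an $i$-critical set $X$, and consider distinct nodes $v_1,\dots,v_K$ of depth $i$. Let $p_s\ge1$ be the number of non-root nodes on the path to $v_s$ that lie on no earlier path. These are the last $p_s$ nodes of that path. Given the earlier nodes and $p_s$, there are at most $KM^{p_s}$ choices of $v_s$.

If $X\subseteq H_{v_s}$, then the labels of these new nodes cover $X\setminus G_{\le i-p_s}$. This has probability at most $2^{-wp_s}$, and these events are independent for different $s$. The probability that $X\subseteq H_v$ for $K$ distinct nodes of depth $i$ is thus at most

$$\Big(K\sum_{p\ge1}(M2^{-w})^p\Big)^K\le4^{-K}.$$

There are at most $D2^K$ pairs $(i,X)$. Property 2 therefore fails with probability at most $D2^{-K}<1/3$. ∎

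*The instance.* For every leaf $z$, every $i\in[D]$, and every $k\in H_z\cap G_i$, user $k$ needs one bit $(z,k)$. This bit is cached by exactly the users in

$$\big((H_z\cap G_{\le i-1})\cup G_i\cup\dots\cup G_D\big)\setminus\{k\}.$$

No other bits are needed. Bits with the same leaf $z$ belong to pairwise adjacent subfiles, so $L\le M^D$. For $k\in G_i$, the caching set of $(z,k)$ depends only on $k$ and the ancestor of $z$ at depth $i-1$. Hence the users of $G_i$ need at most $dM^{i-1}$ subfiles in total.

Consider a shifted scheme without cuts, with load $\Lambda$. Let $T(t)$ be the set of users with a subfile active at position $t$. The users of $G_{\le i}$ need at most $2dM^{i-1}$ subfiles, and each occupies one interval. So $T(t)\cap G_{\le i}$ takes at most $4dM^{i-1}$ non-empty values as $t$ varies. Let $\mathscr X_i$ be the family of those values that are $i$-critical.

Call a node $v$ of depth $i$ *exposed* if $H_v$ contains a member of $\mathscr X_i$. By Claim 4, at most a fraction $4dK/M$ of the nodes at each depth are exposed. The fraction of leaves whose path contains an exposed node is therefore at most $4dDK/M\le4/K$.

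Call a subfile of a user in $G_l$ *exposed* if its caching set contains a member of $\mathscr X_i$ for some $i<l$. For each bit $(z,k)$ of such a subfile, the ancestor of $z$ at depth $i$ is exposed. Each leaf accounts for at most $dD$ bits, so the exposed subfiles contain at most $(4/K)dDM^D$ bits. By Claim 4, for $K\ge32$ the unexposed subfiles contain at least $dDM^D/8$ bits.

We now show that at most $2d$ unexposed subfiles are active at any position $t$. If $|T(t)\cap G_{\le i}|<wi$ for all $i\in[D]$, then fewer than $wD=d$ subfiles are active.

Otherwise, let $i$ be the least index in $[D]$ with $|T(t)\cap G_{\le i}|\ge wi$, and put $X=T(t)\cap G_{\le i}$. By minimality, $|X\cap G_{\le a}|\le wa$ for all $0\le a<i$. Hence $X\in\mathscr X_i$, and $|X|\le w(i-1)+d\le2d$. By compatibility, every active subfile of a user in a later group is cached by all users of $X$, and so is exposed. Only the users of $X$ can have active unexposed subfiles.

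It follows that $2d\Lambda\ge dDM^D/8$. Therefore

$$\Lambda/L\ge D/16=\Omega\big(\sqrt{K/\log K}\big).\qquad∎$$
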